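# Bounded-Key Secrecy under Causal Disclosure with Quantum Ciphertexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secrecy system of Schieler and Cuff, an adversary intercepts a ciphertext, acts against each source symbol in turn, and is then told that symbol. With a classical ciphertext, any nontrivial guarantee requires key in proportion to the blocklength. We show that with a quantum ciphertext of linear size, a key whose length does not depend on the blocklength can force nearly maximal distortion, provided that the symbols are large or are disclosed with a large constant delay. Decoding is exact, and the adversary has unlimited quantum memory and computation but takes classical actions. For a uniform $q$-ary source, $(\ln q)^{O(1)}$ key bits hold the fraction of correct guesses on long messages to $(1+o(1))/\ln q$ as $q\to\infty$, and no sublinear key does asymptotically better. For any finite memoryless source disclosed with delay $d$, a key of $d^{O(1)}$ bits brings every $[0,1]$-valued expected distortion within $O(\sqrt{\ln d/d})$ of its maximum. For fair bits with no extra delay, a single key bit forces linearly many errors with probability almost $1/2$. The ciphers are not explicit.

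## I. Introduction

Shannon showed that perfect secrecy requires as much key as the source has entropy [1]. Yamamoto asked what a shorter key can do if secrecy is measured by an adversary's distortion [2]. Schieler and Cuff found that the answer depends on what else the adversary sees. If she sees only the ciphertext, a key that grows arbitrarily slowly forces maximal distortion [4], but a few known source symbols break the cipher. They therefore proposed *causal disclosure*, in which she also sees the past of the source, and determined the resulting tradeoff between key rate and distortion [3].

Under causal disclosure, a classical cipher uses up its key. Suppose that the key has $k$ bits and decoding is exact. The adversary can predict each symbol by a plurality vote among the keys that are consistent with the past. Each error eliminates at least half of them, so she errs at most $k$ times, however long the message is. This is the halving algorithm [5]. Short keys and robustness to known plaintext thus appear to be incompatible.

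Quantum ciphertexts seem at first to share the problem. Quantum data locking hides a long message from every measurement with a very short key [6]–[8], but an adversary who stores the ciphertext and learns some plaintext may unlock the rest [9]. The robust locking schemes of Lupo, Wilde and Lloyd spend about one more key bit for each leaked plaintext bit [10], and under causal disclosure the entire plaintext leaks. Moreover, a quantum ciphertext $M$ still obeys Shannon's bound

$$H(X^n|M)\le k\ln 2 . \tag{1}$$

When $k$ is bounded, it follows that almost any single symbol can be predicted almost perfectly from $M$ and the preceding symbols.

We show that the adversary nevertheless cannot make all of these predictions. An announced prediction is a measurement and disturbs her ciphertext. We design the ciphertext so that this disturbance deprives her of the keys to its later parts. For a uniform $q$-ary source with $q$ large, the process sustains itself once she is right more than about a $1/\ln q$ fraction of the time, and a bounded initial key is enough to start it. We also give an attack that attains this fraction against every cipher with sublinear key.

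Several ingredients come from earlier work. Damgård, Pedersen and Salvail showed that a quantum cipher can hide its key from a known-plaintext attack better than a classical one [11]. Key recycling [12] and certified deletion [13], [14] both turn disturbance into secrecy, but they rely on a test by an honest party. Here nobody tests anything, and the adversary's own predictions play the role of a deletion certificate. The method of confining a register to a small subspace and then extracting randomness from it follows Bouman and Fehr [15] and Bartusek and Khurana [14]. Our attack uses the principle that noise makes a measurement gentle [16], together with the information balance of [17]. A related telescoping of entropies appears in [18].

### A. What one key bit can do

Consider $n$ fair bits and one bit of key. Append a register that names a position $F$, and flip the bit at that position if the key is $1$. When $F$ is classical, this costs the adversary at most one error.

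Now prepare the register in a randomly chosen vector of a generic orthonormal basis, so that $F$ is in superposition. The receiver undoes the flip coherently and then identifies the basis vector, which gives him a new secret. The adversary errs at position $F$ with probability $1/2$. If she errs on only a small fraction $\delta$ of all positions, the record of her errors then confines $F$ to a set of density $\delta$. This acts as a measurement of $F$ and destroys about $\log_2(1/\delta)$ bits of the new secret.

Against an accurate adversary, one key bit has become many. Those bits can protect more positions later in the message, and so on, until every position is protected. Our main task is to carry out this cascade with asymptotically no loss, against an adversary who chooses when to be accurate.

### B. Organization

Section II gives the model and Section III states the main results. Section IV compares log-loss with equivocation. Sections V and VI contain the achievability and converse proofs. Section VII treats general sources and distortion measures under delayed disclosure. The one-bit theorem and a random-matrix estimate are proved in the appendices.

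## II. Preliminaries

Node A observes an i.i.d. source $X^n$ on a finite alphabet $\mathcal X$. It shares with Node B a uniform key $K$ that is independent of the source. Entropies are von Neumann entropies, measured in nats.

**Definition 1.** An $(n,k)$ *code* has a key of at most $k$ bits. It consists of an encoder, which maps $(x^n,K)$ to a possibly mixed state of a finite-dimensional system $M$, and a key-dependent measurement of $M$ that returns $x^n$ with probability one.

**Definition 2.** The *adversary*, Node C, knows the code and starts with $M$. At step $i$ she applies any quantum instrument to her memory, with finitely many classical outcomes, and announces the outcome $Z_i$. She is then told $X_i$. Under *delay* $d$, she has been told only $X^{i-d}$ when she announces $Z_i$. Unless stated otherwise, $d=1$.

**Definition 3.** Let $|\mathcal X|=q$. A *$\lambda$-list* is a subset of $\mathcal X$ of size at most $qe^{-\lambda}$. When the actions $Z_i$ are lists, position $i$ is a *hit* if $X_i\in Z_i$. We write $\mathsf{hit}$ for the number of hits.

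Three remarks clarify the model.

1. A quantum ciphertext cannot in general be copied. As in data locking, decoding is required when Node B receives $M$, and secrecy is required when Node C captures all of $M$.
2. The ciphertext is prepared once. Nodes A and B share no entanglement and never observe the adversary.
3. The adversary's actions are classical and cannot be taken back. Our guarantees concern these actions. By (1), they cannot be strengthened to secrecy in trace distance.

We use the Azuma–Hoeffding inequality in the following form. A sum of $r$ adapted $[0,1]$-valued variables exceeds the sum of their conditional means by more than $\delta r$ with probability at most $e^{-2\delta^2r}$. The same holds for the lower tail.

## III. Main Result

The main theorem says that an event of prior probability $e^{-\lambda}$ can be predicted only about a $1/\lambda$ fraction of the time.

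**Theorem 1.** *Fix integers $L\ge100$ and $q\ge2$, and let the source be uniform on $q$ symbols. For all sufficiently large $n$ there is an $(n,L^{20})$ code, with a ciphertext of $O_{q,L}(n)$ qubits, that has the following property. For every $\lambda\in[16\ln L+1,\,L]$ and every adversary who announces $\lambda$-lists,*

$$\mathbb P\Big[\frac{\mathsf{hit}}n>\frac1{\lambda-16\ln L}\Big]\le e^{-L}. \tag{2}$$

The converse says that, against a sublinear key, the adversary can imitate any channel whose rows are less than one nat apart.

**Theorem 2.** *Let $Q(z|x)$ be a channel between finite alphabets with*

$$\eta\triangleq\max_{x,x'}D\big(Q(\cdot|x')\,\|\,Q(\cdot|x)\big)<1 .$$

*For any classical sequence $X^n$ and finite-dimensional quantum system $M$, there is an adversary for whom, in total variation distance,*

$$\sum_{i=1}^n\big\|P_{X_iZ_i}-P_{X_i}Q\big\|\le\frac{H(X^n|M)}{1-\eta}. \tag{3}$$

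Together these determine the asymptotics of Hamming distortion on large alphabets. For the uniform $q$-ary source, let $G_n(q,k)$ be the best adversary's expected fraction of correct guesses, minimized over $(n,k)$ codes.

**Corollary 1.** *Let $L=\lceil\ln q\rceil\ge100$ and $L^{20}\le k_n=o(n)$. Then*

$$\frac1{\ln q}\le\liminf_{n\to\infty}G_n(q,k_n)\le\limsup_{n\to\infty}G_n(q,k_n)\le\frac1{\ln q-16\ln L}+e^{-L}.$$

*Both bounds are $(1+o(1))/\ln q$ as $q\to\infty$.*

*Proof.* The upper bound is Theorem 1 with $\lambda=\ln q$. For the lower bound, put $a=1/\ln q$ and $Q(z|x)=a\mathbf 1\{z=x\}+(1-a)/q$. Then

$$\eta=a\ln\Big(1+\frac{q}{\ln q-1}\Big)<1 .$$

By (1) and (3), the adversary is right on a fraction at least $a-o(1)$. ∎

With a classical ciphertext and the same key, she is right on a fraction tending to one.

For fair bits, the smallest possible key already has an effect of linear size. The proof is in Appendix A.

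**Theorem 3.** *For every $\varepsilon>0$ there is $\gamma>0$ such that, for all sufficiently large $n$, some $(n,1)$ code for fair bits forces every adversary to make at least $\gamma n$ wrong guesses with probability at least $1/2-\varepsilon$.*

The probability $1/2$ cannot be improved, because she can guess the key.

## IV. Equivocation

For classical ciphertexts, the least expected log-loss under causal disclosure equals the normalized equivocation $\frac1nH(X^n|M)$ [3, Sec. V]. For quantum ciphertexts the two can lie near opposite ends of their range.

**Corollary 2.** *Let $L=\lceil\ln q\rceil\ge100$. The codes of Theorem 1 satisfy $\frac1nH(X^n|M)\to0$. Yet every adversary whose actions $Z_i$ are distributions on $\mathcal X$ has*

$$\mathbb E\,\frac1n\sum_{i=1}^n\ln\frac1{Z_i(X_i)}\ge\ln q-18\ln L .$$

*Proof.* The first claim follows from (1). Put $\xi_i=\ln(qZ_i(X_i))\le L$. The set $\{x:qZ_i(x)\ge e^\lambda\}$ is a $\lambda$-list, so (2) bounds the expected fraction of positions with $\xi_i\ge\lambda$. Integrating over $\lambda\in[0,L]$ gives

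$$\mathbb E\,\frac1n\sum_i\xi_i\le(16\ln L+1)+\ln L+Le^{-L}\le18\ln L .\qquad∎$$

## V. Achievability Proof

Identify $\mathcal X$ with $\mathbb Z_q$. We first construct a component, called a seal, whose internal randomness is exposed by any accurate predictor. We then connect seals in a cascade.

### A. Seals

**Definition 4.** A *seal* of length $N$ consists of:

- a finite set $\mathcal S$ of *seeds*;
- a set of keys, whose size $e^\kappa$ is a power of two;
- a *pointer* space with a real orthonormal basis $\{\phi_j:j\in\mathcal J_y\}$ for each key $y$, where the label sets $\mathcal J_y$ are disjoint;
- a *mask* $\mu(s,j)\in\mathbb Z_q^N$ for each seed and label;
- a *witness set* $W(j,x^N,z^N)\subseteq\mathcal S$ for each label, sequence of symbols and sequence of lists.

In the *seal game*, the seed $s$, the key $y$ and the label $j\in\mathcal J_y$ are drawn uniformly. A player receives $s$ and the state $\phi_j$. At step $i$ she announces an offset $o_i\in\mathbb Z_q$ and a $\lambda$-list $z_i$, and is then told $x_i=o_i+\mu_i(s,j)$. The *error* of the seal is the supremum over players of $\mathbb P[s\notin W(j,x^N,z^N)]$.

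If the pointer space is one-dimensional, the label is simply the key. We want seals with small error whose witness sets are small whenever there are many hits. The next lemma supplies pointers that cap the probability of a correct prediction at $\theta$, at a key cost of only about $\ln(1/\theta)$.

**Lemma 1.** *Let $G=\mathbb F_2^b$ have $m$ elements, let $1\le f<m$ be an integer, and put $\theta=f/m$. For each $r\ge1$ there are real unit vectors $\phi_j$, $j\in G^r$, with two properties.*

*(a) The set $G^r$ splits into classes, each of which indexes an orthonormal basis of the same space. The number of classes is a power of two and is at most $2\theta^{-r}r\ln m$.*

*(b) For each operator $E\succeq0$, each $j$, and each coordinate $p$,*

$$\langle\phi_j|E|\phi_j\rangle\le\theta\sum_{j'}\langle\phi_{j'}|E|\phi_{j'}\rangle ,$$

*where $j'$ runs over the $m$ labels that agree with $j$ outside coordinate $p$.*

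*Proof.* Fix $\mathcal F\subset G$ of size $f$. We find a subgroup $\Gamma$ with $\mathcal F^r+\Gamma=G^r$ by the usual greedy argument for covering codes [19]. If $\mathcal U$ is the set not yet covered, adding a generator $v$ replaces it by $\mathcal U\cap(\mathcal U+v)$. On average over $v$, this squares its density. After $i$ well-chosen generators the density is below $\exp(-2^i\theta^r)$, so $\mathcal U$ is empty once $2^i\ge\theta^{-r}r\ln m$. Hence we can take $|\Gamma|\le2\theta^{-r}r\ln m$.

Choose a set $\Omega\subseteq\mathcal F^r$ of representatives for the cosets of $\Gamma$, and put

$$\phi_j=|\Omega|^{-1/2}\sum_{\omega\in\Omega}(-1)^{j\cdot\omega}|\omega\rangle .$$

If $j-j'$ is a nonzero element of $\Gamma^\perp$, it defines a nontrivial character of $G^r/\Gamma$, so $\phi_j\perp\phi_{j'}$. There are $|\Gamma|$ cosets of $\Gamma^\perp$, each of size $|\Omega|$. This proves (a).

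For (b), fix the coordinates other than $p$ and write $E^{1/2}\phi_j=\sum_{w\in\mathcal F}(-1)^{j_p\cdot w}\psi_w$, where the $\psi_w$ do not depend on $j_p$. By Cauchy–Schwarz, its squared norm is at most $f\sum_w\|\psi_w\|^2$. By Parseval, the sum of the squared norms over $j_p$ is $m\sum_w\|\psi_w\|^2$. ∎

**Lemma 2.** *Let $L\ge100$ be an integer, let $N$ be a power of two, and let $c>0$ satisfy $\min(N,cN)\ge L^{16}$. There is a seal of length $N$ with $\kappa\le(1+1/L)cN$ and error at most*

$$\exp\Big(-\frac{\min(N,cN)}{2L^{14}}\Big). \tag{4}$$

*Moreover, if $\lambda\le L$ and $g\triangleq\lambda-14\ln L\ge1$, then for every label, every $x^N$ and all $\lambda$-lists $z^N$,*

$$\frac{|W|}{|\mathcal S|}\le\exp\Big(-cg\big(\mathsf{hit}-3N/L^2\big)\Big). \tag{5}$$

*Proof. Parameters.* Let $r$ be the largest power of two not exceeding $\min(N,L^5cN)$, and put $u=cN/r$. Then

$$r\ge\min(N,cN),\qquad u\ge L^{-5},\qquad\text{and}\quad u<2L^{-5}\ \text{ if } r<N .$$

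Let $m$ be the power of two in $[2L^6e^u,4L^6e^u)$. Put $f=\lfloor me^{-u}\rfloor$, $\theta=f/m$ and $\beta=(1-\theta)/\theta$. Since $2L^6\le f<4L^6$,

$$u\le\ln\frac1\theta\le\Big(1+\frac1{2L}\Big)u,\quad 1-\theta\ge\frac1{2L^5},\quad\beta\ge u,\quad\frac m\beta=\frac f{1-\theta}\le8L^{11}. \tag{6}$$

Take the pointers of Lemma 1, with the classes as keys. We have $2r\ln m\le2cN(1+L^5\ln(4L^6))\le L^6cN$. Because $cN\ge L^{16}$,

$$\kappa\le\Big(1+\frac1{2L}\Big)cN+\ln(L^6cN)\le\Big(1+\frac1L\Big)cN .$$

*Construction.* Divide the $N$ positions into $r$ equal consecutive intervals. A seed specifies one position $F_p$, called a *flag*, in each interval $p$. It also specifies symbols $\Delta_{p,v}\in\mathbb Z_q$ for all $v\in G$. The mask equals $\Delta_{p,j_p}$ at position $F_p$ and is zero away from the flags.

Given $(j,x^N,z^N)$ and a seed, call the symbols

$$x_{F_p}-\Delta_{p,j_p}+\Delta_{p,v},\qquad v\ne j_p,$$

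the *decoys* at flag $p$. Let $\nu_1$ be the number of flags that are hits. Let $\nu_0$ be the number of pairs $(p,v)$ whose decoy lies in $z_{F_p}$. The witness set consists of the seeds for which

$$\nu_0\ge\beta\,(\nu_1-r/L^2). \tag{7}$$

*Error.* In the seal game, $j$ is uniform on $G^r$ and independent of the seed. Condition on the seed, on $j_1,\dots,j_{p-1}$, and on the player's announcements through step $F_p$. These determine everything she has been told so far. The probability of those announcements, given the seed and $j$, is therefore $\langle\phi_j|E|\phi_j\rangle$ for an operator $E\succeq0$ that does not depend on $j_p,\dots,j_r$. By Lemma 1(b), each value of $j_p$ has conditional probability at most $\theta$.

Flag $p$ is thus a hit with conditional probability at most $\theta b_p$, where $b_p$ counts the $v\in G$ with $o_{F_p}+\Delta_{p,v}\in z_{F_p}$. Since $\sum_pb_p=\nu_0+\nu_1$, the Azuma–Hoeffding inequality gives

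$$\nu_1\le\theta(\nu_0+\nu_1)+(1-\theta)r/L^2$$

except with probability $\exp(-2(1-\theta)^2r/L^4)$. This inequality is equivalent to (7), and (6) gives (4).

*Size of the witness set.* Fix $(j,x^N,z^N)$ and draw a uniform seed. Put $\alpha=\mathsf{hit}/N$. We may assume $\alpha>3/L^2$, since otherwise (5) is trivial.

The count $\nu_1$ is a sum of independent indicators with total mean $\alpha r$. The event $\nu_1<(\alpha-L^{-2})r$ is impossible if $r=N$. If $r<N$, its probability is at most $e^{-2r/L^4}\le e^{-cNL}$.

Outside this event, (7) requires

$$\nu_0\ge\nu^*\triangleq\beta(\alpha-2/L^2)r\ge\beta r/L^2 .$$

Given the flags, the decoys are independent and uniform. The Chernoff bound and (6) give

$$\mathbb P[\nu_0\ge\nu^*]\le\Big(\frac{e\,rm\,e^{-\lambda}}{\nu^*}\Big)^{\nu^*}\le\big(8eL^{13}e^{-\lambda}\big)^{\nu^*}\le e^{-g\nu^*}.$$

Since $\beta r\ge cN$ and $g\le L$, the two probabilities sum to at most $2\exp(-cNg(\alpha-2/L^2))$. Finally $cNg/L^2\ge\ln2$, which gives (5). ∎

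### B. Design of the encoder and decoder

Suppose we are given seals for *levels* $\ell=0,\dots,T$, of lengths $N_\ell$, where $N_{\ell+1}$ divides $N_\ell$ and $N_0$ divides $n$. At level $\ell$, the positions are divided into consecutive *blocks* of length $N_\ell$. The shared key $K$ consists of one independent seal key for each level-0 block.

The ciphertext space has a data register of $n$ symbols, and a seed register and a pointer register for every block of every level. For each $\ell<T$ it also has a *vault*, which initially consists of some spare qubits.

Consider the following circuit on this space. At each time $t=0,\dots,n-1$ it performs three operations.

1. **Close.** For each block that ends at $t$, at a level $\ell<T$, move its seed register into vault $\ell$.
2. **Open.** For each block $(t,t+N_\ell]$, obtain a key $y$. If $\ell=0$, read it from $K$. If $\ell>0$, *withdraw* it from vault $\ell-1$: apply a unitary to that whole vault, then measure and remove as many spare qubits as the key has bits. Next, measure the block's pointer in the basis belonging to $y$, obtaining $j$. Controlled on the seed register, add $\mu(s,j)$ to the block's data. The seed is not measured.
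3. **Read.** Measure data symbol $t+1$ and call the result $X_{t+1}$.

At the end, measure all remaining registers. The withdrawal unitaries are public and are chosen in the next subsection.

For each $K$, this circuit is a rank-one measurement with as many outcomes as the dimension of the space. It is therefore a measurement in an orthonormal basis $\{e_{K,\omega}\}$, and the outcome $\omega$ includes $X^n$. To encode $x^n$, Node A chooses $\omega$ uniformly among the outcomes that contain $x^n$ and sends the complex conjugate $\bar e_{K,\omega}$. Node B measures in the conjugate basis and recovers $x^n$ exactly.

**Proposition 1.** *The spare qubits and the unitaries can be chosen, depending only on the seals and $n$, so that the following holds. Suppose that, for $\lambda$-lists, the level-$\ell$ seal has error at most $\epsilon_\ell$ and key size $\kappa_\ell\le R_\ell N_\ell$. Suppose also that there are $a\in[0,1]$ and $g_\ell\ge0$ such that, for $\lambda$-lists,*

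*(i) at each level $\ell<T$, $\;|W|/|\mathcal S|\le\exp\big(-R_{\ell+1}N_\ell-g_\ell(\mathsf{hit}-aN_\ell)\big)$;*

*(ii) at level $T$, the set $W$ is empty whenever $\mathsf{hit}>aN_T$.*

*Then, for the uniform source and every adversary who announces $\lambda$-lists,*

$$\mathbb P\Big[\mathsf{hit}>an+\sum_{\ell<T}N_\ell\Big]\le\Big(\sum_{\ell=0}^T\frac n{N_\ell}\sqrt{40\,\epsilon_\ell}\Big)^2. \tag{8}$$

The next two subsections prove this proposition.

### C. The tested process and its property

For a uniform source, the outcome $\omega$ is uniform and independent of $K$. We may therefore give Node C one half of a maximally entangled state and let a referee run the circuit on the other half. Their operations commute, so the referee can run the circuit in step with her, disclosing $X_i$ after she announces $Z_i$. He draws each piece of $K$ when it is first needed.

A *transcript* records the keys, labels, lists and symbols produced so far. Letting Node C retain the environment of her instruments, we may assume that each transcript leaves an unnormalized pure state. The direct sum of these vectors evolves by isometries.

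For each transcript we define a subspace $\mathcal A_\ell$ of vault $\ell$, and its *credit*

$$\Psi_\ell=\ln\frac{\dim(\text{vault }\ell)}{\dim\mathcal A_\ell}\in[0,\infty].$$

Initially $\mathcal A_\ell$ is the whole vault. Every level-0 block is called *armed*. A block at level $\ell>0$ is armed if $\Psi_{\ell-1}\ge\kappa_\ell$ just before its key is withdrawn. The subspaces are updated as follows.

- When an armed level-$\ell$ block closes, $\mathcal A_\ell$ is tensored with the span of its witness set. This raises $\Psi_\ell$ by $\ln(|\mathcal S|/|W|)$.
- When an unarmed level-$\ell$ block closes, $\mathcal A_\ell$ is tensored with the whole seed space.
- A withdrawal from vault $\ell$ with unitary $U$ and outcome $y$ replaces $\mathcal A_\ell$ by $\langle y|U\mathcal A_\ell$. This lowers $\Psi_\ell$ by at most $\kappa_{\ell+1}$.

To choose the unitaries we use a standard estimate, proved in Appendix B.

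**Lemma 3.** *Let $P$ be a projector of rank $v$ on $\mathbb C^D$, and let $\mathcal A$ be a subspace of dimension at most $v$. For a Haar-random unitary $U$, with probability at least $1-2^{-v}$, all unit vectors $\psi\in\mathcal A$ satisfy $\|PU\psi\|^2\le40v/D$.*

Let $\Xi$ be the number of formally possible complete transcripts, allowing arbitrary lists. It does not depend on the number of spare qubits. Give each vault enough spare qubits for all its withdrawals, plus $w$ more, where $2^{2^w}>\Xi$. The projector $P_y$ onto any withdrawal outcome then has rank at least $2^w$.

Choose the unitaries in chronological order. The subspaces that can occur before a withdrawal depend only on earlier unitaries. Lemma 3 and a union bound therefore give a unitary $U$ for this withdrawal such that

$$\|P_yU\psi\|^2\le40\,e^{-\kappa_\ell}\|\psi\|^2\qquad\text{for all } y \text{ and all }\psi\in\mathcal A_{\ell-1}, \tag{9}$$

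on every transcript for which the level-$\ell$ block being opened is armed. This choice does not depend on the adversary or on $\lambda$.

The *tested process* is the real process with one change. At the end of each armed block, before any register enters a vault at that time, we project its seed register onto the span of its witness set. We do not renormalize. By induction, in the tested process vault $\ell$ is always supported on $\mathcal A_\ell$.

**Lemma 4.** *In the tested process, the test of a given level-$\ell$ block removes a vector of squared norm at most $40\epsilon_\ell$. If the block's key is read from $K$, the bound is $\epsilon_\ell$.*

*Proof.* Suppose $\ell>0$. Fix a transcript up to the withdrawal of the block's key for which the block is armed, and let $\psi$ be its vector. Between this withdrawal and the block's test, nothing acts on vault $\ell-1$. Given the key $y$, reaching this test and failing it is therefore described by an operator $E_y\succeq0$ on the other registers. By (9),

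$$\sum_y\langle\psi|U^\dagger P_yU\otimes E_y|\psi\rangle\le40\sum_ye^{-\kappa_\ell}\langle\psi|I\otimes E_y|\psi\rangle .$$

At the cost of a factor $40$, we may thus replace the withdrawn key by a fresh uniform key. At level $0$ it is fresh already.

Until the test, the block's seed register is used only as a control in the standard basis, and the test is diagonal in that basis. Measuring the seed at the outset does not change the probability of failure. The block's pointer is untouched before it opens, and its key is now independent of the past, so it too may be measured at the outset. This produces uniform $s$ and $j$, and leaves Node C's halves of the two registers in the state $|s\rangle\otimes\phi_j$.

The block's mask is now classical. Its addition commutes with the additions made by other levels, so it can be applied after each data symbol is measured. Thus $X_i=o_i+\mu_i(s,j)$, where $o_i$ is the value read without this mask.

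Regard Node C and all the referee's other operations, including the other tests, as a single player. This player announces $o_i$ and $Z_i$ and then learns $X_i$. She needs no further access to this block's key or label. Indeed, before its test they enter no other block's witness set or armed status except through lists and disclosed symbols. She is therefore a player in the seal game, except that she abandons the branches on which this block is unarmed or another test fails. Continuing those branches arbitrarily can only increase the probability that $s\notin W$, which is at most $\epsilon_\ell$. ∎

By the triangle inequality, the distance between the final real and tested vectors is at most the sum of the norms removed. By Lemma 4, this is at most the sum in (8). It remains to show that the tested vector vanishes on every transcript with too many hits.

### D. Analysis of the number of hits

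Fix a complete transcript whose tested vector is nonzero. Define

$$\Phi(t)=\#\{\text{hits in }(t,n]\}-a(n-t).$$

We construct times $\tau_\ell$, each a multiple of $N_\ell$, such that all level-$\ell$ blocks in $(\tau_\ell,n]$ are armed and

$$\Phi(\tau_{\ell+1})\ge\Phi(\tau_\ell)-N_\ell. \tag{10}$$

Start with $\tau_0=0$. Given $\tau_\ell$, let $\sigma$ maximize $\Phi$ over the multiples of $N_\ell$ in $[\tau_\ell,n]$. Put $\tau_{\ell+1}=\min(\sigma+N_\ell,n)$. Then (10) holds.

For every multiple $t\ge\sigma$ of $N_\ell$, maximality shows that $(\sigma,t]$ contains at least $a(t-\sigma)$ hits. Summing condition (i), the level-$\ell$ blocks in $(\sigma,t]$ add at least $R_{\ell+1}(t-\sigma)$ to the credit $\Psi_\ell$.

Consider a level-$(\ell+1)$ block in $(\tau_{\ell+1},n]$, and let $(t,t+N_\ell]$ be the level-$\ell$ block that contains it. Just before the closing operation at time $\sigma+N_\ell$, the credit $\Psi_\ell$ is nonnegative. From then until our block opens, it receives at least $R_{\ell+1}(t-\sigma)$. The withdrawals in this period, together with that of our block, all serve blocks inside $(\sigma+N_\ell,t+N_\ell]$. They total at most $R_{\ell+1}(t-\sigma)$. Hence our block is armed, as required.

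All level-$T$ blocks after $\tau_T$ are armed and have passed their tests. By (ii), $\Phi(\tau_T)\le0$. Now (10) gives $\mathsf{hit}-an=\Phi(0)\le\sum_{\ell<T}N_\ell$. This completes the proof of Proposition 1. ∎

### E. Proof of Theorem 1

Let $N_0$ be the power of two with $n/(14L^3)<N_0\le n/(7L^3)$. Pad the source with random symbols up to the next multiple $n'$ of $N_0$, and regard the adversary as announcing empty lists there. There are at most $14L^3$ level-0 blocks. Set

$$c_\ell=\frac{L^{16}}{N_0}\Big(1+\frac1L\Big)^\ell,\qquad R_\ell=\Big(1+\frac1L\Big)c_\ell,\qquad i_\ell=\Big\lfloor\frac\ell{3L}\Big\rfloor,\qquad N_\ell=2^{-i_\ell}N_0 .$$

Let $T$ be the first level with $c_T\ge2\ln q$. For large $n$ we have $c_T\le4\ln q$. Since $(1+1/L)^{3L}\ge8$, it follows that $c_\ell N_\ell\ge L^{16}4^{i_\ell}$ and $8^{i_\ell}\le4N_0\ln q$ for $\ell\le T$. For large $n$, therefore,

$$\min(N_\ell,c_\ell N_\ell)\ge L^{16}2^{i_\ell},\qquad\ell\le T. \tag{11}$$

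At each level $\ell<T$, use Lemma 2 with parameters $(N_\ell,c_\ell)$.

At level $T$, use a one-time pad. It has one seed, a trivial pointer and a key of $\lceil N_T\log_2q\rceil$ bits, so $\kappa_T\le R_TN_T$. The mask is the key reduced modulo $q^{N_T}$ and written in base $q$. Each mask has probability at most $2q^{-N_T}$. Let the witness set be empty exactly when $\mathsf{hit}>N_T/L$. Under a uniform mask, each position is a hit with conditional probability at most $e^{-\lambda}\le1/(2L)$. The error of this seal is thus at most $2\exp(-N_T/(2L^2))$.

By (4) and (11), every level has error at most $\exp(-L^22^{i_\ell}/2)$. The sum in (8) is at most

$$42\sqrt{40}\,L^4\sum_{i\ge0}2^i\exp(-L^22^i/4)\le e^{-L}.$$

Given $\lambda$, put $g=\lambda-14\ln L\in[10,L]$ and

$$a=\frac{(1+1/L)^2}g+\frac3{L^2}\in\Big[\frac1L,1\Big].$$

Then (5) is exactly condition (i) with $g_\ell=c_\ell g$. Condition (ii) holds because $a\ge1/L$. Since $\sum_\ell N_\ell\le6LN_0$, Proposition 1 shows that, except with probability $e^{-L}$,

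$$\frac{\mathsf{hit}}n\le a+\frac{7LN_0}n\le a+\frac1{L^2}\le\frac{1+7/L}g\le\frac1{g-7}\le\frac1{\lambda-16\ln L}.$$

The shared key has at most $14L^3(1+1/L)L^{16}/\ln2\le L^{20}$ bits.

It remains to count qubits, with $q$ and $L$ fixed. Level $\ell<T$ has flag density $\delta_\ell\le\min(1,L^5c_\ell)$, and each flag needs $O(1+\ln(1/\delta_\ell))$ seed and pointer qubits. That level therefore uses $O(n\sqrt{c_\ell})$ such qubits. The $c_\ell$ increase geometrically and are bounded, so the total is $O(n)$. Likewise, the withdrawals total $O(n)$ bits and $\ln\Xi=O(n)$. Each of the $O(\ln n)$ vaults needs only $w=O(\ln n)$ further qubits. ∎

### F. Discussion: why the threshold is $1/\ln q$

A pointer that costs $u$ nats of key per flag makes the adversary name at least about $u$ decoys for each correct guess at a flag. Each decoy she names exposes about $\ln q$ nats of the seed and gives that much credit to a vault. If she is right on a fraction $a$ of the positions, one nat of key therefore yields about $a\ln q$ nats of new key. The cascade grows when this ratio exceeds one. The next section shows that no cipher can make it grow below that point.

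## VI. Converse Proof

We prove Theorem 2. Let $E_i$ be the adversary's memory before step $i$, with $E_1=M$. Put

$$\Theta_i=H(X_i,\dots,X_n|E_i),\qquad h_i=H(X_i|E_i).$$

Let $\{\Lambda_x\}$ be an optimal measurement for guessing $X_i$ from $E_i$, and let $p_i$ be its error probability. The optimal guessing probability is $e^{-H_{\min}(X_i|E_i)}$, and $H_{\min}\le H$ [20, Ch. 6]. Hence

$$p_i\le1-e^{-h_i}\le h_i. \tag{12}$$

The adversary does not perform this measurement. She forms its noisy version $\Lambda'_z=\sum_xQ(z|x)\Lambda_x$ and applies the isometry

$$|\psi\rangle\mapsto\sum_z\sqrt{\Lambda'_z}\,|\psi\rangle_{E'}\,|z\rangle_Z\,|z\rangle_{\bar Z}.$$

She announces $\bar Z$ and keeps $E_{i+1}=(E',Z,X_i)$. Her announcement has the same joint law with $X_i$ as if she had obtained a guess $\hat X$ from $\Lambda$ and passed it through $Q$. Therefore

$$\|P_{X_iZ_i}-P_{X_i}Q\|\le p_i. \tag{13}$$

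Write $V=(X_{i+1},\dots,X_n)$. The chain rule and invariance under isometries give

$$\Theta_{i+1}-\Theta_i+h_i=H(V|X_iZE')-H(V|X_iZ\bar ZE')=I(V;\bar Z|X_iZE').$$

Condition on $X_i=x$, and enlarge $V$ to a system $R$ that purifies $E_i$. In this conditional state,

$$\begin{aligned}
I(V;\bar Z|ZE')&\overset{(a)}\le I(R;\bar Z|ZE')\overset{(b)}=I(R;\bar Z)\overset{(c)}\le I(\hat X;\bar Z)\\
&\overset{(d)}\le\sum_{x'}\mathbb P[\hat X=x'|X_i=x]\;D\big(Q(\cdot|x')\,\|\,Q(\cdot|x)\big)\\
&\le\eta\,\mathbb P[\hat X\ne x|X_i=x].
\end{aligned}$$

Step (a) is strong subadditivity. Step (b) holds because $RZ\bar ZE'$ is pure. Step (c) is data processing, since the state of $R\bar Z$ can be produced by measuring $\hat X$ and then applying $Q$. Step (d) bounds mutual information by the average divergence from a fixed output distribution.

Averaging over $x$ and using (12), we obtain $\Theta_{i+1}\le\Theta_i-(1-\eta)p_i$. Since $\Theta_1=H(X^n|M)$ and $\Theta_{n+1}=0$, summing over $i$ and applying (13) proves (3). ∎

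By Fano's inequality, a sublinear key gives $H(X^n|M)=o(n)$ even if decoding has a vanishing probability of error. The lower bound of Corollary 1 therefore holds for such codes too, with ciphertexts of any size.

## VII. Causal Disclosure with Delay

For a payoff function $\pi:\mathcal X\times\mathcal Z\to[0,1]$, let $\pi_{\max}=\inf_z\mathbb E\,\pi(X,z)$. This is the distortion of an adversary who sees nothing. Classically, delay $d$ lowers the required key rate by at most a factor $d$ [3, Sec. IX], so the key must still grow linearly with $n$. Here a fixed key is enough.

**Theorem 4.**

*(a) Fix a finite i.i.d. source and a delay $d\ge50$. For all sufficiently large $n$ there is an $(n,(2d)^{20})$ code, with a ciphertext of $O(n)$ qubits, such that every $[0,1]$-valued payoff function and every adversary satisfy*

$$\mathbb E\,\frac1n\sum_{i=1}^n\pi(X_i,Z_i)\ge\pi_{\max}-5\sqrt{\frac{\ln(2d)}d}.$$

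*(b) For fair bits, Hamming distortion, any fixed delay $d$ and any codes with $o(n)$ key bits, some adversary has expected distortion at most $\frac12-\frac1{8\sqrt d}+o(1)$.*

*Proof.* (a) Group the source into words of length $d$, and send any leftover symbols in the clear. The adversary's actions within a word use only disclosures from earlier words. We may therefore let her announce all $d$ actions at the start of the word and learn the word at its end.

Partition $[0,1)$ into intervals whose lengths are the word probabilities $P(x^d)$. Choose $q\ge2$ with $qP(x^d)\ge1$ for every word of positive probability. For each word, Node A draws a uniform point of its interval and writes it as $(U+\vartheta)/q$, with $U\in\{0,\dots,q-1\}$ and $\vartheta\in[0,1)$. Then $U$ is uniform and independent of $\vartheta$.

The value $\vartheta$ determines a map from $U$ to words, under which $x^d$ has at most $qP(x^d)+1\le2qP(x^d)$ preimages. Node A sends these maps in the clear and encrypts the sequence of $U$'s by Theorem 1 with $L=2d$. Condition on the maps, and disclose each $U$ in place of its word.

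For an action word $z^d$ and $s\in[0,1]$, list the values of $U$ whose word has average payoff at most $\pi_{\max}-s$. By Hoeffding's inequality, this is a $\lambda$-list with $\lambda=2s^2d-\ln2$. If $s\ge s_0\triangleq\sqrt{17\ln L/d}$, then $\lambda-16\ln L\ge s^2d$. By (2), the expected fraction of words with average payoff at most $\pi_{\max}-s$ is then at most $1/(s^2d)+e^{-L}$.

Integrating over $s$, the expected payoff falls short of $\pi_{\max}$ by at most

$$s_0+\frac1{s_0d}+e^{-2d}+\frac dn\le5\sqrt{\frac{\ln(2d)}d}$$

for large $n$.

(b) Consider only the odd-numbered words of length $d$. Each is fully disclosed before the next one begins, and their joint entropy given $M$ is $o(n)$. Apply Theorem 2 to this sequence, with $Q$ the product of $d$ binary symmetric channels of crossover probability $(1-\delta)/2$, where $\delta=1/(2\sqrt d)$. Here

$$\eta=d\,\delta\ln\frac{1+\delta}{1-\delta}\le\frac{2d\delta^2}{1-\delta^2}\le\frac23 .$$

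The adversary attains distortion $1/2-\delta/2+o(1)$ on these words and guesses at random on the others. ∎

## VIII. Conclusion

Causal disclosure exhausts the key of a classical cipher at a steady rate. A quantum ciphertext can replace that key using the disturbance caused by the adversary's own actions. On large uniform alphabets, a bounded key then performs asymptotically as well as any sublinear key, and the optimal fraction of correct guesses is $(1+o(1))/\ln q$. With a large constant delay, a bounded key gives nearly maximal distortion for every finite memoryless source and every bounded payoff. The normalized equivocation of these codes tends to zero, so it does not measure their protection.

The codes use Haar-random unitaries, their constants are very large, and their ciphertext rate is far above the source entropy. We do not know whether efficient codes of optimal rate can give the same guarantees. The factor $\sqrt{\ln d}$ between the two parts of Theorem 4 also remains open.

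## Appendix A: Proof of Theorem 3

Let $q=2$ and $\lambda=\ln2$, so that a list contains at most one guess. We use a simpler seal. Its seed consists of $r$ flags, one in each of $r$ equal intervals. Its pointer is trivial and its key is $j\in\{0,1\}^r$. The mask equals $j_p$ at flag $p$ and is zero elsewhere. The witness set consists of the seeds for which at least $r/4$ flags are not hits.

Each flag is missed with conditional probability at least $1/2$, so the error is at most $e^{-r/8}$. Put $a=1-1/5000$. For a uniform seed, the exponential Markov inequality with parameter $8$ gives

$$\frac{|W|}{|\mathcal S|}\le\exp\Big(-2r+e^8r\big(1-\tfrac{\mathsf{hit}}N\big)\Big)\le\exp\Big(-2r\ln2-\frac{e^8r}N(\mathsf{hit}-aN)\Big), \tag{14}$$

because $2-e^8/5000>2\ln2$.

Fix a large power of two $r_0$. Choose a power of two $N_0$ with $n_1\triangleq40000N_0\in(n/4,n/2]$. On the last $n_1$ positions, build the cascade with

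$$N_\ell=2^{-\lfloor\ell/2\rfloor}N_0,\qquad r_\ell=2^{\lceil\ell/2\rceil}r_0,\qquad R_\ell=\frac{r_\ell\ln2}{N_\ell},\qquad T=\log_2\frac{N_0}{r_0}.$$

Since $R_{\ell+1}N_\ell=2r_\ell\ln2$, inequality (14) is condition (i). At level $T$ every position is a flag, so condition (ii) holds. Also $\sum_\ell N_\ell\le4N_0=n_1/10^4$. The sum in (8), for these $n_1$ positions, is at most

$$\zeta(r_0)=40000\sqrt{40}\,\sum_{\ell\ge0}2^{\lfloor\ell/2\rfloor}\exp\big(-2^{\lceil\ell/2\rceil}r_0/16\big),$$

which tends to zero as $r_0\to\infty$.

Level $0$ needs $k=40000r_0$ key bits. We withdraw them from one additional vault instead of reading them from $K$. This vault receives the seed of one additional block, which covers the first $n-n_1$ positions and has a single flag. The key of that block is the shared bit, and its witness set consists of the positions that are not hits. Its error is at most $1/2$.

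Define the tested process as before. The additional block is always armed, and the level-0 blocks are now armed according to the credit of the additional vault. Lemma 4 applies unchanged, so the real and tested vectors differ by at most $1/\sqrt2+\zeta(r_0)$.

Take a transcript whose tested vector is nonzero. If the adversary misses more than a fraction $2^{-k}$ of the first block, she has made at least $2^{-k}n/2$ errors. Otherwise the additional vault receives credit at least $k\ln2$, and all level-0 blocks are armed. Section V-D then shows that she makes at least $n_1/5000-n_1/10^4\ge n/40000$ errors.

With $\gamma=\min(2^{-k-1},1/40000)$, the probability of fewer than $\gamma n$ errors is therefore at most $(1/\sqrt2+\zeta(r_0))^2$. This is at most $1/2+\varepsilon$ when $r_0$ is large. ∎

## Appendix B: Proof of Lemma 3

The case $v=D$ is trivial. Otherwise, for a fixed unit vector $\psi$, the variable $B=\|PU\psi\|^2$ has the $\mathrm{Beta}(v,D-v)$ distribution. Thus $\mathbb E(DB)^t\le v(v+1)\cdots(v+t-1)$ for all integers $t\ge1$. Summing the exponential series gives $\mathbb E\,e^{DB/2}\le2^v$, so

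$$\mathbb P[B>10v/D]\le(2e^{-5})^v .$$

The unit sphere of $\mathcal A$ has a $1/2$-net of at most $25^v$ points. The norm of $PU$ on $\mathcal A$ is at most twice its maximum on the net. The conclusion therefore fails with probability at most $(50e^{-5})^v\le2^{-v}$. ∎
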